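# Deviation in kernel density estimation: a Sobolev criterion in the super-optimal case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $G$-deviation of the kernel estimator of a positive $C^2$ density $s$ on $[0,1]$. The kernel is a bounded, even, compactly supported density, $G$ grows at most exponentially, and the window satisfies $h\to0$, $nh^5\to+\infty$. Berzin-Joseph proved a central limit theorem for $G,s\in C^3$ and $nh^{11/2}\to+\infty$. We prove it for all the above windows when $G\in C^1$, and also when $G\in H^1_{\rm loc}$ if $s\in C^3$ and $s'''$ does not vanish. For $C^1$ kernels the Sobolev condition is exact: the theorem holds for all these windows and all positive $C^4$ densities with non-vanishing $s'''$ if and only if $G$ agrees almost everywhere with a function of $H^1_{\rm loc}$. When the variance diverges and $nh^6=O(1)$, the standardized deviation is still asymptotically normal, for any Borel $G$ of at most exponential growth.

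**Déviation de l'estimateur à noyau de la densité : un critère de Sobolev dans le cas sur-optimal**

**Résumé.** Pour un noyau pair, positif, de classe $C^1$ et à support compact, nous caractérisons les fonctions $G$ à croissance au plus exponentielle dont la déviation vérifie le théorème central-limite pour toute fenêtre sur-optimale et toute densité $s>0$ de classe $C^4$ sur $[0,1]$ telle que $s'''$ ne s'annule pas. Ce sont, à un ensemble négligeable près, les éléments de $H^1_{\rm loc}$.

## Version française abrégée

Le théorème 1 approche la $G$-déviation dans $L^2$ par une somme de variables indépendantes, dès que $h\to0$ et $nh^5\to+\infty$. Il demande à $G$ une dérivée de carré intégrable, et un peu plus près des valeurs critiques de $s''$. Le théorème 2 en est une réciproque locale, là où $s$ est de classe $C^4$ et $s'''\neq0$. Le théorème 3 établit la normalité asymptotique de la déviation réduite sans régularité de $G$, notamment si la variance diverge et si $nh^6=O(1)$. Le critère en découle (corollaire 1).

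## 1. Introduction and notation

**1.** Consider a sample $X_1,\dots,X_n$ from a density $s$ on $[0,1]$, and the estimator
$$\hat s_n(u)=\frac1{nh}\sum_{i=1}^n\varphi\Big(\frac{u-X_i}{h}\Big).$$
The window $h=h(n)$ is *super-optimal* if $h\to0$ and $nh^5\to+\infty$. The bias is then the leading part of the error. It is close to $rs''$, where $r=K_2h^2/2$ and $K_2=\int v^2\varphi(v)\,dv$. Following [3], the $G$-deviation is
$$D_{n,G}=\sqrt n\,r\int_h^{1-h}\{G(Y(u))-EG(Y(u))\}\,du,\qquad Y(u)=\frac{\hat s_n(u)-s(u)}{r}.$$

Hall [9] treated $G(y)=y^2$. Csörgő and Horváth [6] and Horváth [10] obtained central limit theorems for $L_p$-errors with $p\ge1$; see also [4]. Giné, Mason and Zaitsev [8] dealt with the $L_1$-norm of $\hat s_n-E\hat s_n$, which has no bias, for an arbitrary density.

For a general $G$ in the super-optimal case, the best result we know is Theorem 4 of Berzin-Joseph [3]. It gives a normal limit for $D_{n,G}$ when $\varphi\in C^1$, $s\in C^3$ is positive, $G\in C^3$ has a polynomially bounded third derivative, and $nh^{11/2}\to+\infty$. The window condition is relaxed there to $nh^5\to+\infty$ for polynomial $G$.

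**2.** We determine the regularity of $G$ that this theorem needs. Under the hypotheses of Section 2, the results are the following.

- The theorem holds for every super-optimal window if $G\in C^1$ and $s\in C^2$. If $s\in C^3$ and $s'''$ does not vanish, one locally square integrable derivative of $G$ is enough (Theorem 1).
- Suppose that the kernel has a smooth, strictly monotone piece. If $G$ is not of class $H^1$ on the image under $s''$ of an interior interval where $s\in C^4$ and $s'''\ne0$, then the variance of $D_{n,G}$ diverges for every super-optimal window (Theorem 2).
- If the variance diverges and $nh^6=O(1)$, the standardized deviation is asymptotically normal, however irregular $G$ is (Theorem 3).

Together they give a necessary and sufficient condition on $G$ (Corollary 1). The space $H^1$ also occurs, as a sufficient condition, in Altmeyer's work [1] on discretized occupation times.

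We do not use strong approximation. Theorem 1 combines the Efron–Stein inequality [7] with a concentration function estimate, and Theorem 2 is an argument of Cramér–Rao type. Theorem 3 uses Poissonization, in the spirit of [2] and [8].

## 2. Hypotheses and notation

**(H1)** $\varphi$ is a bounded even probability density vanishing outside $[-1,1]$.

**(H2)** $s$ is positive and of class $C^2$ on $[0,1]$.

**(H3)** $G$ is Borel, and $|G(y)|\le Ce^{C|y|}$ for some $C$.

**(H4)** $h\to0$ and $nh^5\to+\infty$.

These four hypotheses are always in force. Some statements also use:

**(H1′)** On some interval, $\varphi$ is $C^1$ with non-vanishing derivative.

Every $C^1$ kernel satisfies (H1′). As usual, $H^1$ is the space of absolutely continuous functions that are square integrable together with their derivative. The constants $c,C>0$ do not depend on $n$ or $u$, and $n$ is taken large.

Put $I=[h,1-h]$, $b=s''$, $J=b([0,1])$, $L=\sup\varphi$, $\varphi_h=h^{-1}\varphi(\cdot/h)$ and $\sigma_n^2=ED_{n,G}^2$. The size of the noise in $Y$ and the weight of one observation are
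$$\varepsilon=\frac1{r\sqrt{nh}}\longrightarrow0,\qquad \delta=\frac1{nhr}=\frac{\varepsilon}{\sqrt{nh}}=r\varepsilon^2 .$$
With $\xi_i(u)=\varphi((u-X_i)/h)$ we have
$$Y(u)=\delta\sum_{i\le n}\xi_i(u)-s(u)/r .$$
Let $Y^-(u)=Y(u)-\delta\xi_n(u)$, which is independent of $X_n$. By Taylor's formula, for $u\in I$,
$$b_n(u):=EY(u)=\frac{\varphi_h*s(u)-s(u)}r=\int_{-1}^1b(u-hv)\kappa(v)\,dv,\tag{1}$$
where $\kappa(v)=2K_2^{-1}\int_{|v|}^1(t-|v|)\varphi(t)\,dt$ is a probability density. Hence $b_n(u)\in J$ and $\sup_I|b_n-b|\to0$.

For a function $\Psi(u,y)$ we write
$$D(\Psi)=\sqrt n\,r\int_I\{\Psi(u,Y(u))-E\Psi(u,Y(u))\}\,du .$$
Finally, $\mathcal X=\{X_1,\dots,X_n\}$, and $\Pi$ is a Poisson process of intensity $ns$. It has $N_A$ points in a set $A$ and $N$ points in all. The *Poisson version* of a variable is obtained by replacing $\mathcal X$ with $\Pi$, keeping $\delta$ unchanged.

### 2.1. Two lemmas

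**LEMMA 1.** – *The following hold uniformly in $u\in I$.*

(a) *$E\exp(|Y(u)-b_n(u)|/\varepsilon)\le C$, and the same is true of the Poisson version.*

(b) *For every $y\in\mathbb R$,*
$$P(|Y^-(u)-y|\le L\delta)\le C\,\frac\delta\varepsilon\,e^{-|y-b_n(u)|/(2\varepsilon)}.$$

(c) *Under (H1′), the law of $Y^-(u)$ is a sum $\mu_1+\mu_2$ of positive measures with $\mu_2(\mathbb R)\le e^{-cnh}$, where the first two distributional derivatives of $\mu_1$ are measures of total variation at most $C\varepsilon^{-1}$ and $C\varepsilon^{-2}$. In particular $\mu_1$ has a density bounded by $C/\varepsilon$. The same is true of $Y(u)$.*

*Proof.* – (a) Let $t=\pm(nh)^{-1/2}$. Consider the centred sum of at most $n$ of the $\xi_i$, or the centred Poisson sum. Its log-Laplace transform at $t$ is at most
$$nE(e^{t\xi_1}-1-t\xi_1)\le Cnt^2E\xi_1^2\le C .$$

(b) Let $Q(\xi,a)=\sup_xP(x\le\xi\le x+a)$. The Kolmogorov–Rogozin inequality [12] states that
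$$Q(\xi_1+\dots+\xi_j,a)\le C\,[\,j(1-Q(\xi_1,a))]^{-1/2}.$$
Choose $a>0$ such that $\{\varphi>a\}$ has positive measure. Then $P(\xi_1=0)\ge1/2$ and $P(\xi_1>a)\ge ch$, so $1-Q(\xi_1,a)\ge ch$.

Split the first $n-1$ observations into two nearly equal halves. This gives $Y^-(u)-b_n(u)=A_1+A_2-\delta E\xi_n$, with $A_1,A_2$ independent and centred, and
$$Q(A_i,4L\delta)\le C\delta/\varepsilon,\qquad Ee^{|A_i|/\varepsilon}\le C .$$
Put $z=y-b_n(u)$. The event in (b) implies $|A_1+A_2-z|\le2L\delta$, and so one of the $|A_i|$ is at least $|z|/2-L\delta$. Condition on that variable, apply the concentration bound to the other, and use Markov's inequality.

(c) By (H1′) and the positivity of $s$, the law of $\xi_1(u)$ dominates $c_0h$ times the uniform law on a fixed interval. So each $\xi_i(u)$ may be drawn from this uniform law with probability $c_0h$, and from another law otherwise. The number $M$ of uniform draws among the first $n-1$ satisfies $P(M<c_0nh/2)\le e^{-cnh}$. Let $\mu_2$ be the contribution of this event.

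Outside it, condition on which draws are uniform and on the values of the others. Divide the uniform draws into two nearly equal groups. The sum of each group, multiplied by $\delta$, has a unimodal density. By Fourier inversion this density is at most $C/(\delta\sqrt M)\le C/\varepsilon$, so its derivative has total variation at most $C/\varepsilon$. Differentiating one or both factors of the convolution gives the two bounds. They are preserved when the independent term $\delta\xi_n$ is added. ∎

**LEMMA 2.** – (a) *If $q=P(X_1\notin A)>0$, the law of $\mathcal X\cap A$ has density*
$$w=\frac{P(\mathrm{Poisson}(nq)=j)\big|_{j=n-N_A}}{P(\mathrm{Poisson}(n)=n)}$$
*with respect to the law of $\Pi\cap A$. If $q\ge1/2$, then $w\le C$.*

(b) *If $|\Psi(u,y)|\le Ce^{C|y|}$, and $\Psi(u,y)=0$ whenever $|y-b_n(u)|\le\rho$, then*
$$ED(\Psi)^2\le C\varepsilon^{-2}e^{-\rho/(2\varepsilon)} .$$

*Proof.* – (a) The law of $\mathcal X$ is that of $\Pi$ given $N=n$, which gives the formula. The bound follows from Stirling's formula.

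(b) Cut $I$ into a bounded number of intervals whose $h$-neighbourhoods have probability at most $1/2$. By (a), the variance of each corresponding integral is at most $C$ times the variance of its Poisson version.

In that version $Y(u)$ and $Y(u')$ are independent for $|u-u'|>2h$. Its variance is therefore at most $Cnr^2h\sup_uE\Psi(u,Y(u))^2$. Now $nr^2h=\varepsilon^{-2}$ and $\Psi(u,y)^2\le Ce^{-\rho/(2\varepsilon)}e^{|y-b_n(u)|/\varepsilon}$, so Lemma 1(a) concludes. ∎

In particular, *changing $G$ outside a neighbourhood of $J$, subject to (H3), changes $D_{n,G}$ by a term tending to $0$ in $L^2$.*

## 3. $G$-deviation for a Sobolev function

Let $O$ be the set of points of $[0,1]$ having a relative neighbourhood on which $b$ is $C^1$ and $b'\neq0$. Let $\Gamma=b([0,1]\setminus O)$, a compact and possibly empty set. Recall that $G$ is *strictly differentiable* at $y_0$ if $(G(y)-G(z))/(y-z)$ has a finite limit as $y,z\to y_0$, $y\neq z$.

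**THEOREM 1.** – *Assume (H1)–(H4), and that:*

(i) *$G$ is of class $H^1$ on an open interval containing $J$;*

(ii) *$G$ is Lipschitz on a neighbourhood of $\Gamma$;*

(iii) *for almost every $u\notin O$, $G$ is strictly differentiable at $s''(u)$.*

*Then $g=G'\circ s''$ is defined almost everywhere, belongs to $L^2[0,1]$, and*
$$D_{n,G}-\frac1{\sqrt n}\sum_{i=1}^n\{g(X_i)-Eg(X_i)\}\longrightarrow0\quad\text{in }L^2 .$$
*Consequently $\sigma_n^2\to\sigma_G^2:=\operatorname{Var}G'(s''(X_1))$ and $D_{n,G}\xrightarrow{\mathcal D}\mathcal N(0,\sigma_G^2)$.*

*Remark 1.* – Conditions (i)–(iii) hold in each of the following cases:

- $G\in C^1$, with no further condition on $s$;
- $G$ is locally Lipschitz, $s\in C^3$ and $s'''\ne0$ almost everywhere;
- $G\in H^1_{\rm loc}$, $s\in C^3$ and $s'''\ne0$ on $[0,1]$.

The first case contains Theorems 3 and 4 of [3], whose variances agree with ours by Hoeffding's covariance identity. When $nh^5$ has a finite positive limit, a second term enters the variance already for $G(y)=y^2$ [9].

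*Proof.* – Multiplying by a smooth cut-off equal to $1$ near $J$, we may assume $G\in H^1(\mathbb R)$. Let $\zeta$ have density $\frac14e^{-|z|/2}$.

*Step 1: a variance inequality.* Let $g\in L^2[0,1]$ be arbitrary for the moment, and let $\Psi(u,y)=G(y)-g(u)y$. We claim that
$$ED(\Psi)^2\le CR_n,\qquad R_n=\int_IE\big[G'(b_n(u)+\varepsilon\zeta)-g(u)\big]^2du .\tag{2}$$
The Efron–Stein inequality bounds the variance of a symmetric statistic $T$ by $nE(T-T^-)^2$, for any function $T^-$ of $X_1,\dots,X_{n-1}$. Hence $ED(\Psi)^2\le n^2r^2E\Delta^2$, where
$$\Delta=\int_I\{\Psi(u,Y(u))-\Psi(u,Y^-(u))\}\,du .$$
We have $0\le Y(u)-Y^-(u)\le L\delta\,1_{\{|u-X_n|\le h\}}$. By the Cauchy–Schwarz inequality,
$$\Delta^2\le2hL\delta\int_I1_{\{|u-X_n|\le h\}}\int_{Y^-(u)}^{Y^-(u)+L\delta}(G'(y)-g(u))^2\,dy\,du .$$
Since $X_n$ is independent of $Y^-$, Lemma 1(b) gives
$$E\Delta^2\le Ch^2\delta\int_I\int_{\mathbb R}(G'(y)-g(u))^2\,P(|Y^-(u)-y|\le L\delta)\,dy\,du\le Ch^2\delta^2R_n .$$
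As $nrh\delta=1$, this proves (2).

*Step 2: $R_n\to0$ for $g=G'\circ b$.* On $O$ the map $b$ is locally a diffeomorphism, so $g$ is defined almost everywhere there. Outside $O$ it is defined by (iii).

Choose $a,M>0$ such that $G$ is locally $M$-Lipschitz on the $3a$-neighbourhood of $\Gamma$. Given $\eta>0$, choose a finite union $B\subset O$ of compact intervals that contains the compact set $\{u:\operatorname{dist}(b(u),\Gamma)\ge a\}$ and satisfies $|O\setminus B|\le\eta$. If $\Gamma$ is empty, take $B=[0,1]$.

By (1), on each interval of $B\cap I$ the derivative $b_n'$ has constant sign and is bounded away from $0$. So for all $f\ge0$,
$$\int_{B\cap I}Ef(b_n(u)+\varepsilon\zeta)\,du\le C_B\int f,\qquad\int_Bf(b(u))\,du\le C_B\int f.\tag{3}$$
Thus $g\in L^2(B)$. Since $|g|\le M$ almost everywhere outside $B$, we get $g\in L^2[0,1]$.

The part of $R_n$ coming from $B$ tends to $0$. This is clear when $G'$ is replaced by a continuous function with compact support. By (3) it extends to every $G'\in L^2(\mathbb R)$.

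Now let $u\in I\setminus B$. The event $\{|\varepsilon\zeta|\ge a\}$ contributes at most
$$C\varepsilon^{-1}e^{-a/(2\varepsilon)}\|G'\|_2^2+2M^2P(|\varepsilon\zeta|\ge a),$$
which tends to $0$ uniformly in $u$. On the complementary event the squared difference is at most $4M^2$. For almost every $u\notin O$ it tends to $0$ in probability, because strict differentiability makes $g(u)$ the essential limit of $G'$ at $b(u)$. By dominated convergence, $\limsup R_n\le4M^2\eta$. Hence $R_n\to0$.

*Step 3: the linear term.* With $g_n=\varphi_h*(g1_I)$,
$$D_{n,G}-D(\Psi)=\sqrt n\int_Ig\,(\hat s_n-E\hat s_n)=\frac1{\sqrt n}\sum_{i=1}^n\{g_n(X_i)-Eg_n(X_i)\}.$$
Since $g_n\to g$ in $L^2[0,1]$ and $s$ is bounded, the theorem follows. ∎

## 4. Necessity of the Sobolev condition

**THEOREM 2.** – *Assume (H1)–(H4) and (H1′). Let $U\subset(0,1)$ be a compact interval near which $s$ is $C^4$ and $s'''\neq0$. Suppose that $G$ does not agree almost everywhere on $s''(U)$ with a function of $H^1(s''(U))$. Then*
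$$E|D_{n,G}|^p\longrightarrow+\infty\qquad\text{for every }p>1 .$$

*Remark 2.* – The proof studies $\gamma(u)$, a regularized form of $EG'(Y(u))$. A moment bound on $D_{n,G}$ controls $\gamma$ against test functions. On the other hand, $b_n'\gamma$ differs by a bounded amount from the derivative of a function converging to $G\circ s''$.

*Proof.* – Suppose that $E|D_{n,G}|^p$ is bounded along a subsequence, and work along it. We may assume $p\le2$, and then that $G$ is bounded with compact support.

Let $f=f_n$ be the convolution of $G$ with a smooth mollifier at scale $n^{-2}$, so that $\|f''\|_\infty\le Cn^4$. By Lemma 1(c), and because $nh\ge n^{4/5}$, we have uniformly in $u\in I$ and $z\in\mathbb R$
$$|E(G-f)(Y^-(u)+z)|\le\frac C{n^2\varepsilon}+Ce^{-cnh}=o\Big(\frac1{nr}\Big),\tag{4}$$
$$|Ef''(Y^-(u)+z)|\le C\varepsilon^{-2}+Cn^4e^{-cnh}\le C\varepsilon^{-2}.$$
Put $\gamma(u)=Ef'(Y^-(u))$ and $H(u)=Ef(Y(u))$. Since $\delta\varepsilon^{-2}=r$, Taylor's formula gives, for $0\le z\le L\delta$,
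$$\begin{aligned}E[f(Y^-(u)+z)-f(Y^-(u))]&=z\,(\gamma(u)+O(r)),\\ Ef'(Y^-(u)+z)&=\gamma(u)+O(r).\end{aligned}\tag{5}$$

*Step 1: testing $\gamma$.* Let $\psi$ be $C^1$, with compact support in the interior of $U$ and $\int\psi=0$. The variable $\Lambda=n^{-1/2}\sum_i\psi(X_i)/s(X_i)$ is centred. By symmetry, and since $\int\psi=0$,
$$E[D_{n,G}\Lambda]=nr\int_I\!\int E\Big[G\Big(Y^-(u)+\delta\varphi\big(\tfrac{u-x}h\big)\Big)-G(Y^-(u))\Big]\psi(x)\,dx\,du .$$
By (4), (5) and $nrh\delta=1$, this equals $\int\gamma\,(\varphi_h*\psi)+o(1)$.

The summands of $\Lambda$ are bounded, so its absolute moments converge to those of $\mathcal N(0,\int\psi^2/s)$. Hölder's inequality now yields
$$\limsup\Big|\int\gamma\,(\varphi_h*\psi)\Big|\le C\|\psi\|_2,\tag{6}$$
with $C$ independent of $\psi$.

*Step 2: differentiating $H$.* For every bounded Borel $\chi$,
$$E\chi(\xi_1(u))=\chi(0)+h\int_{-1}^1[\chi(\varphi(v))-\chi(0)]\,s(u-hv)\,dv .$$
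So the law of $\xi_1(u)$ is a $C^1$ function of $u$ in total variation. Differentiating the product law of the $\xi_i(u)$, and the term $-s(u)/r$, we obtain
$$H'(u)=nh\int_{-1}^1E[f(Y^-(u)+\delta\varphi(v))-f(Y^-(u))]\,s'(u-hv)\,dv-\frac{s'(u)}r\,Ef'(Y(u)).$$
Insert (5), and use $nh\delta=1/r$ and (1). Uniformly on $U$,
$$H'=\frac{\varphi_h*s'-s'}{r}\,\gamma+O(1)=b_n'\gamma+O(1).\tag{7}$$

*Step 3: $H\to G\circ b$ in $L^1(U)$.* Let $\chi$ be integrable with $0\le\chi\le2\|G\|_\infty$, and let $t>0$. By Lemma 1(a) and (c),
$$E\chi(Y(u))\le Ce^{-t}+Ce^{-cnh}+\frac C\varepsilon\int_{|y-b_n(u)|\le t\varepsilon}\chi(y)\,dy .$$
Since $|b_n'|\ge c$ on $U$, it follows that
$$\int_UE\chi(Y(u))\,du\le C\big(e^{-t}+e^{-cnh}+t\|\chi\|_1\big).$$
Take $\chi=|f-\tilde G|$, where $\tilde G$ is continuous, compactly supported and bounded by $\|G\|_\infty$. As $E\tilde G(Y(u))\to\tilde G(b(u))$, we find
$$\limsup\int_U|H-G\circ b|\le Ce^{-t}+C(1+t)\|G-\tilde G\|_1 .$$
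Let $\tilde G\to G$ in $L^1$, and then let $t\to\infty$.

*Step 4: conclusion.* By (7) and an integration by parts,
$$\int\gamma\,(\varphi_h*\psi)=-\int_UH\,\Big(\frac{\varphi_h*\psi}{b_n'}\Big)'+O(\|\psi\|_1).$$
Here $b_n\to b$ in $C^2(U)$ by (1), and $\varphi_h*\psi\to\psi$ in $C^1(U)$. Step 3 and (6) therefore give
$$\Big|\int_U(G\circ b)\,(\psi/b')'\Big|\le C\|\psi\|_2 .$$
The restriction $\int\psi=0$ is removed, at the cost of a larger $C$, by subtracting from $\psi$ a multiple of a fixed test function of integral $1$. Replacing $\psi$ by $b'\psi$, we see that the distributional derivative of $G\circ b$ belongs to $L^2(U)$. Since $b$ is a diffeomorphism of $U$ onto $b(U)$, the function $G$ agrees almost everywhere on $b(U)$ with an $H^1$ function. This is a contradiction. ∎

## 5. $G$-deviation for a Borel function

Let $\rho_n=6\varepsilon\log(1/\varepsilon)$ and
$$\omega_n=\sup\{|G(y)-G(z)|:\ z\in J,\ |y-z|\le\rho_n\}.$$
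This sequence is bounded by (H3).

**THEOREM 3.** – *Assume (H1)–(H4). If $\liminf\sigma_n>0$ and $nh^6\omega_n^2/\sigma_n^2\to0$, then*
$$D_{n,G}/\sigma_n\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*Remark 3.* – In the situation of Theorem 2 we have $\sigma_n\to+\infty$. Theorem 3 then applies whenever $nh^6\omega_n^2=O(1)$, and so to every such $G$ when $nh^6=O(1)$. In these cases $|D_{n,G}|\to+\infty$ in probability. For the remaining windows we have proved that the moments diverge, but not that tightness fails.

*Proof.* – Let
$$\Psi(u,y)=[G(y)-G(b_n(u))]\,1_{\{|y-b_n(u)|\le\rho_n\}} .$$
By Lemma 2(b), $E(D_{n,G}-D(\Psi))^2\le C\varepsilon$. It suffices to treat $D(\Psi)$, and $|\Psi|\le\omega_n$.

*Step 1: an orthogonal decomposition.* Divide $[0,1]$ into $\ell=\lfloor1/(2h)\rfloor$ consecutive cells of equal length. Let $N_j$ be the number of points of $\Pi$ in cell $j$, and let $\lambda_j=EN_j\le Cnh$.

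Let $\Phi$ be the Poisson version of $\sqrt n\,r\int_I\Psi(u,Y(u))\,du$. Splitting the integral according to the cell that contains $u-h$ gives $\Phi=\sum_j\Phi_j$. Here $\Phi_j$ depends only on the cells $j$ and $j+1$, and
$$|\Phi_j|\le m:=4\sqrt n\,rh\,\omega_n,\qquad m=o(\sigma_n).$$

Reveal $\Pi$ cell by cell from the left, and let $e_j$ be the martingale differences of $\Phi$. Only $\Phi_{j-1}$ and $\Phi_j$ contribute to $e_j$. Thus $e_j$ depends only on the cells $j-1$ and $j$, and $|e_j|\le4m$. Put
$$\alpha=\frac{\operatorname{Cov}(\Phi,N)}n,\qquad d_j=e_j-\alpha(N_j-\lambda_j),\qquad W=\sum_jd_j=\Phi-E\Phi-\alpha(N-n).$$
The $d_j$ are $1$-dependent martingale differences. Therefore $\tau^2:=EW^2=\sum_jEd_j^2$. Moreover
$$\operatorname{Cov}(W,N)=0,\qquad n\alpha^2\le\operatorname{Var}\Phi\le8m^2/h .\tag{8}$$
Viewing $W$ as a function of the configuration, we have $D(\Psi)=W(\mathcal X)-EW(\mathcal X)$.

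*Step 2: fourth moments.* Fix $j$, and let $R=(|\alpha(N_j-\lambda_j)|-4m)_+$. Then $R\le|d_j|\le R+8m$, so that
$$d_j^4\le256m^2d_j^2+16R^4 .$$
We use the Poincaré inequality $\operatorname{Var}\chi(N_j)\le\lambda_jE[\chi(N_j+1)-\chi(N_j)]^2$ for the Poisson law [11]. When $N_j$ increases by one, $R^2$ changes by at most $|\alpha|(2R+|\alpha|)$. Since also $ER^2\le\lambda_j\alpha^2$,
$$ER^4\le(ER^2)^2+8\lambda_j\alpha^2ER^2+2\lambda_j\alpha^4\le9\lambda_j\alpha^2Ed_j^2+2\lambda_j\alpha^4 .$$
By (8), $\lambda_j\alpha^2\le Cm^2$ and $\sum_j\lambda_j\alpha^4\le64m^4/(nh^2)\le Cm^4$. Consequently
$$\sum_jEd_j^4\le C(m^2\tau^2+m^4).\tag{9}$$

Divide the indices into a bounded number of consecutive groups, each involving cells of total probability at most $1/2$. Apply Lemma 2(a) to each group. For fourth moments, also apply Rosenthal's inequality [12] to the even and the odd indices separately. This gives
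$$EW(\mathcal X)^2\le C\tau^2,\qquad EW(\mathcal X)^4\le C\Big(\tau^4+\sum_jEd_j^4\Big).$$
The first bound shows that $\sigma_n\le C\tau$, so $m=o(\tau)$. By (9), $\sum_jEd_j^4=o(\tau^4)$. Hence $W(\mathcal X)/\tau$ is bounded in $L^4$, and $\sum_jE|d_j|^3=o(\tau^3)$ by the Cauchy–Schwarz inequality.

*Step 3: return to a sample of size $n$.* Fix a large integer $k$; the constants below do not depend on it. Divide the indices into $k$ consecutive groups of nearly equal size. One group, $\mathcal B$, satisfies $\sum_{j\in\mathcal B}Ed_j^2\le\tau^2/k$. Put
$$W''=\sum_{j\in\mathcal B}d_j,\qquad W'=W-W'' .$$
The variable $W''$ depends on cells of total probability at most $C/k$. By Lemma 2(a),
$$EW''(\mathcal X)^2\le C\tau^2/k.\tag{10}$$

Let $A$ be the union of the cells with index outside $\mathcal B$ and of the last cell of $\mathcal B$. Then $W'$ depends only on $\Pi\cap A$, and $q_n=P(X_1\notin A)\ge c/k$. By orthogonality and (8),
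$$1-\frac1k\le\frac{\operatorname{Var}W'}{\tau^2}\le1,\qquad|\operatorname{Cov}(W',N_A)|=|\operatorname{Cov}(W'',N)|\le\frac{C\tau\sqrt n}k .$$

Let $Z_n=(N_A-EN_A)/\sqrt n$. Pass to any subsequence along which $q_n\to q$ and the covariance matrix of $(W'/\tau,Z_n)$ converges. Every fixed linear combination of these two variables is a sum of centred $1$-dependent terms, and the sum of their third absolute moments tends to $0$.

For a centred $1$-dependent sum of variance $1$, the Kolmogorov distance to $\mathcal N(0,1)$ is at most an absolute constant times the sum of the third absolute moments [5, Theorem 2.6]. Hence $(W'/\tau,Z_n)$ converges in law to a centred Gaussian vector $(Z',Z)$ with
$$\operatorname{Var}Z=1-q,\qquad 1-1/k\le\operatorname{Var}Z'\le1,\qquad|\operatorname{Cov}(Z',Z)|\le C/k .$$

By the local limit theorem for the Poisson law, the density in Lemma 2(a) is $w=q^{-1/2}e^{-Z_n^2/(2q)}+o(1)$, uniformly. Therefore
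$$Ee^{itW'(\mathcal X)/\tau}\longrightarrow q^{-1/2}E\big[e^{itZ'-Z^2/(2q)}\big]=\exp\Big\{-\frac{t^2}2\big(\operatorname{Var}Z'-\operatorname{Cov}(Z',Z)^2\big)\Big\}.$$
Together with (10), this shows that along the whole sequence
$$\limsup_n\big|Ee^{itW(\mathcal X)/\tau}-e^{-t^2/2}\big|\le C(|t|+t^2)/\sqrt k .$$
Letting $k\to\infty$ gives $W(\mathcal X)/\tau\xrightarrow{\mathcal D}\mathcal N(0,1)$. By the $L^4$ bound, its mean tends to $0$ and its variance to $1$. So $\sigma_n\sim\tau$, and the theorem follows. ∎

### 5.1. The criterion

Let $\mathcal S$ be the class of positive $C^4$ densities on $[0,1]$ whose third derivative does not vanish.

**COROLLARY 1.** – *Under (H1), (H1′) and (H3), the following are equivalent:*

(a) *$G$ agrees almost everywhere with a function of $H^1_{\rm loc}(\mathbb R)$;*

(b) *for every $s\in\mathcal S$ and every super-optimal window, $D_{n,G}$ converges in law to a normal variable, possibly degenerate;*

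(c) *for every $s\in\mathcal S$, the sequence $D_{n,G}$ is tight for some super-optimal window with $nh^6=O(1)$;*

(d) *for every $s\in\mathcal S$, $\liminf\sigma_n<+\infty$ for some super-optimal window.*

*Proof.* – Assume (a). A bounded function that vanishes almost everywhere has a deviation of second moment at most $Cnr^2e^{-cnh}\to0$, by Lemma 1(c). Together with Lemma 2(b), this allows us to replace $G$ by its continuous version. Theorem 1 then gives (b) and (d), and (b) implies (c).

If (a) fails, there is a point $y_0$ in no neighbourhood of which $G$ agrees almost everywhere with an $H^1$ function. Choose $s\in\mathcal S$ with $y_0\in s''((0,1))$, as follows:

- for $y_0=0$, take $s(u)=1+(u-\frac12)^3$;
- for $y_0>0$, take $s$ proportional to $e^{\lambda u}$, with $\lambda$ large;
- for $y_0<0$, take $s$ proportional to $2-e^{-\lambda u}$, with $\lambda$ large.

By Theorem 2, $\sigma_n\to+\infty$ for every super-optimal window, so (d) fails. By Theorem 3, (c) fails, and hence so does (b). ∎

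### 5.2. The $L_p$-deviation

**COROLLARY 2.** – *Assume (H1), (H1′) and (H4). Let $s\in\mathcal S$ have an inflexion point in $(0,1)$, let $p>0$, and put*
$$T_n=\sqrt n\,r^{1-p}\int_h^{1-h}\big\{|\hat s_n-s|^p-E|\hat s_n-s|^p\big\}\,du .$$

(a) *If $p>1/2$, then $T_n$ converges in law to a centred normal variable with variance*
$$p^2\operatorname{Var}\big(|s''(X_1)|^{p-1}\operatorname{sign}s''(X_1)\big).$$

(b) *If $p\le1/2$, then $\operatorname{Var}T_n\to+\infty$. If moreover $nh^6\rho_n^{2p}=O(1)$, then $T_n/\sqrt{\operatorname{Var}T_n}\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

*Proof.* – We have $T_n=D_{n,G}$ for $G(y)=|y|^p$. This function is of class $H^1$ near $0$ exactly when $p>1/2$, and $\omega_n\le\rho_n^p$ when $p\le1$. Apply Theorems 1, 2 and 3. ∎
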